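# CONVOLUTIONS OF MAPPINGS AND MOREAU'S THEOREM: SHORT PROOFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luque generalized Moreau's proximal point theorem to multivalued maps between real vector spaces. His theorem says that five statements about convolutions and proximal maps are equivalent when the sets occurring in them are singletons. It is shown that the five statements describe the intersections of three graphs, and that the four nontrivial implications are a single argument of three sentences. The argument allows two different kernels. It therefore also gives his versions for strictly monotone kernels and for duality maps, the latter in any normed space that is strictly convex together with its dual. His theorem on the maximality of a convolution, for reflexive Banach spaces under an interiority condition on the ranges, is proved as well. The sum theorem on which it rests is derived from one algebraic application of the Hahn–Banach theorem and one of Baire's theorem.

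**Key words.** Convolution, parallel sum, proximal maps, Moreau's theorem, maximal monotone maps.

**Classifications.** AMS 47H05, 46N10, 49N15.

## 1. Introduction

This paper gives simpler proofs of the central results of Luque (1986). For real vector spaces $X,Y$ and maps $S,T:X\to2^Y$, he defines the convolution and the proximal map by

$$(S\square T)x=\bigcup_{p\in X}\big(Sp\cap T(x-p)\big),\qquad P(S,T)x=\{p\in X\mid Sp\cap T(x-p)\neq\emptyset\}.$$

We call $T$ the kernel, and we cite his results with the prefix L.

Luque does not label any result as the main one. We take it to be theorem L2.12, the algebraic form of Moreau's (1962) theorem, which his abstract announces and on which his last section is built. His title points also to theorem L4.2, on the maximality of $S\square T$, so we prove that too. No result of his paper is assumed.

The paper is arranged as follows. Section 2 contains the whole proof of L2.12, in a form with two kernels. Section 3 collects definitions and classical facts for the later sections. Section 4 proves L4.2, including the sum theorem of Rockafellar (1970), which Luque quotes. Section 5 deduces the duality theorems L5.1, L5.6 and L5.3 from section 2. It does not depend on section 4.

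The only earlier proof of L2.12 that we know is Luque's. It is elementary, and the idea of using uniqueness to identify two points is his. He treats two of the four converse implications by different computations and leaves the other two to the reader. He then has to argue again for L5.6, where the two kernels differ. The formulation by graphs turns all these cases into one. It also replaces his separate results on single-valuedness by one observation. The convolution was studied under the name parallel sum by Passty (1986). A different extension of Moreau's theorem, based on Bregman distances, is due to Combettes and Reyes (2013).

The sum theorem has many proofs. Simons (1998) removed renorming and fixed points from it. The shortest proofs we know apply convex duality to the function of Fitzpatrick (1988); see Penot (2004), Simons and Zălinescu (2005), and Borwein (2006). As presented by Simons (2010), this route uses the Attouch–Brezis theorem, a bivariate extension of it, and a further application of Fenchel duality. Voisei (2019) applies Fenchel duality twice, and quotes a theorem on the representability of sums and a criterion for maximality.

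Section 4 quotes none of these results, but it borrows ideas. Applying Hahn–Banach arguments to convex combinations of points of a graph follows Simons (1998, 2007). The quadratic term and the last step are as in Simons and Zălinescu (2004) and Simons (2010). Inequality (4.3) is in substance a statement about Fitzpatrick functions. The use of Baire's theorem goes back to Rockafellar (1969). What we have not found elsewhere is the arrangement: separate once, with no topology, and prove continuity afterwards. Several of the cited proofs allow weaker qualification conditions. We treat only the interiority condition used by Luque.

## 2. Three graphs

Let $X,Y$ be real vector spaces, and let $\pi_X,\pi_Y$ be the projections of $X\times Y$. We write $\operatorname{gph}S=\{(p,q)\mid q\in Sp\}$ and $S^{-1}q=\{p\mid q\in Sp\}$. Sums of sets are Minkowski sums.

Both $v\in(S\square T)x$ and $x\in S^{-1}v+T^{-1}v$ say that $x=p+p'$ for some $p,p'$ with $v\in Sp\cap Tp'$. Hence

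$$(S\square T)^{-1}=S^{-1}+T^{-1}.\tag{2.1}$$

This is the formula of L2.3. It is not needed for the next theorem, whose case $U=T$ contains L2.12.

**Theorem 2.1.** *Let $S,T,U:X\to2^Y$, $x,u\in X$ and $y,v\in Y$. Then (1) implies each of (2)–(5). Conversely, any one of (2)–(5) implies (1) if the three sets occurring in it are singletons.*

$$\begin{array}{llll}
(1)&v\in T(x-u),&u\in U^{-1}(y-v),&v\in Su,\\
(2)&v\in(S\square T)x,&u\in(S^{-1}\square U^{-1})y,&x\in T^{-1}v+U^{-1}(y-v),\\
(3)&v\in(S\square T)x,&u\in(S^{-1}\square U^{-1})y,&y\in Uu+T(x-u),\\
(4)&u\in P(S,T)x,&v\in P(S^{-1},U^{-1})y,&x\in T^{-1}v+U^{-1}(y-v),\\
(5)&u\in P(S,T)x,&v\in P(S^{-1},U^{-1})y,&y\in Uu+T(x-u).
\end{array}$$

*Proof.* Put

$$F=\operatorname{gph}S,\qquad G=\{(p,q)\mid q\in T(x-p)\},\qquad H=\{(p,q)\mid y-q\in Up\}.$$

By the definitions, (1) says that $(u,v)\in F\cap G\cap H$, and the other statements read

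$$\begin{array}{llll}
(2)&v\in\pi_Y(F\cap G),&u\in\pi_X(F\cap H),&v\in\pi_Y(G\cap H),\\
(3)&v\in\pi_Y(F\cap G),&u\in\pi_X(F\cap H),&u\in\pi_X(G\cap H),\\
(4)&u\in\pi_X(F\cap G),&v\in\pi_Y(F\cap H),&v\in\pi_Y(G\cap H),\\
(5)&u\in\pi_X(F\cap G),&v\in\pi_Y(F\cap H),&u\in\pi_X(G\cap H).
\end{array}$$

So (1) implies them all.

The sets in the first two columns are the same in both displays. A sum is a singleton only if both summands are. The hypothesis on the third column therefore says that $G$ and $H$ each have exactly one point on $X\times\{v\}$ in cases (2) and (4), and on $\{u\}\times Y$ in cases (3) and (5). Exchanging $G$ with $H$, or exchanging the two coordinates, permutes the four cases transitively, together with their hypotheses. It is enough to treat (5).

Choose $q$ with $(u,q)\in G\cap H$. The set $F\cap G$ has a point with first coordinate $u$, and $G$ has only one, so $(u,q)\in F$. Then $q\in\pi_Y(F\cap H)=\{v\}$, which gives (1). QED

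## 3. Preliminaries

Let $X,Y$ be paired by a bilinear form $\langle\cdot,\cdot\rangle$. A subset of $X\times Y$ is *monotone* if $\langle p-p',q-q'\rangle\ge0$ for any two of its points $(p,q),(p',q')$. A map is monotone if its graph is, and *strictly monotone* if in addition the inequality is strict whenever $p\ne p'$. A monotone map is *maximal* if its graph contains every point that satisfies this inequality against all points of the graph.

A map is *$n$-monotone* if $\sum_{i=0}^n\langle p_{i+1}-p_i,q_i\rangle\le0$ for all $(p_i,q_i)$ in its graph, where $p_{n+1}=p_0$. It is *$\infty$-monotone* if this holds for every $n$. Repeating points shows that an $n$-monotone map is $k$-monotone for $k\le n$.

If $(p_i,q_i)$ are finitely many points of a monotone set, and bars denote averages with weights $\lambda_i\ge0$ of sum $1$, then

$$\sum_i\lambda_i\langle p_i,q_i\rangle-\langle\bar p,\bar q\rangle=\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle p_i-p_j,q_i-q_j\rangle\ge0.\tag{3.1}$$

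We use the algebraic Hahn–Banach theorem in the following standard form.

**Lemma 3.1.** *Let $E$ be a real vector space and let $C\subseteq E\times\mathbb R$ be convex. Suppose that*

*(a) $(0,t)\in C$ implies $t\ge0$;*

*(b) every $e\in E$ has a positive multiple in the projection of $C$ on $E$.*

*Then there is a linear $L:E\to\mathbb R$ with $L(e)\le t$ for all $(e,t)\in C$.*

*Proof.* Let $K$ be the convex cone $\bigcup_{\lambda>0}\lambda C$, and put $\rho(e)=\inf\{t\mid(e,t)\in K\}$. By (b), $\rho<\infty$. If $(e,t),(-e,t')\in K$, then $t+t'\ge0$ by (a), so $\rho>-\infty$. Thus $\rho$ is finite and sublinear, and it majorizes a linear functional. QED

The remaining facts serve only to translate section 2 into the language of functions in corollary 5.3. Let $X$ be a reflexive locally convex space, and give $X^*$ the strong topology. Both spaces are then barrelled. Let $\Gamma_o(X)$ be the set of proper lower semicontinuous convex functions on $X$. For $f,g\in\Gamma_o(X)$, put

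$$(f\square g)(x)=\inf_p\{f(p)+g(x-p)\}.$$

Let $\operatorname{prox}(f,g)x$ be the set of $p$ at which this infimum is attained with a finite value. Luque denotes this set by $p(f,g)x$.

Recall from Moreau (1966) that $f^{**}=f$, $\partial f^*=(\partial f)^{-1}$ and $(f\square g)^*=f^*+g^*$. Also, $q\in\partial h(x)$ implies $x\in\partial h^*(q)$ for any function $h$. Finally, the classical sum rule (Rockafellar 1966a, cor. 7C; 1966b, th. 3) states that

$$\operatorname{dom}f\cap\operatorname{int}\operatorname{dom}g\ne\emptyset\quad\Longrightarrow\quad\partial(f+g)=\partial f+\partial g.\tag{3.2}$$

## 4. Maximality of convolutions

All norms are written $|\cdot|$. For $z$ in a Banach space $X$ and $z^*\in X^*$, put

$$\delta(z,z^*)=\tfrac12|z|^2+\tfrac12|z^*|^2+\langle z,z^*\rangle\ \ge\ 0.$$

**Theorem 4.1** (Rockafellar 1970). *Let $X$ be a reflexive real Banach space. Let $A,B:X\to2^{X^*}$ be maximal monotone, with $\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}B\ne\emptyset$. Then $A+B$ is maximal monotone.*

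*Proof.* The sum is monotone. Suppose that $(x,x^*)$ satisfies the monotonicity inequality against its whole graph. Replacing $A$ by $A(x+\cdot)-x^*$ and $B$ by $B(x+\cdot)$, we may assume that $(x,x^*)=(0,0)$. Below, $(a,a^*)$, $(b,b^*)$ and $(w,w^*)$ range over $\operatorname{gph}A$, $\operatorname{gph}B$ and $X\times X^*$ respectively.

*Separation.* Let $E=X\times X\times X^*$, and let $C\subseteq E\times\mathbb R$ be the convex hull of the points

$$\Big(a-w,\ \ b-w,\ \ a^*+b^*+w^*;\ \ \ \langle a,a^*\rangle+\langle b,b^*\rangle+\tfrac12|w|^2+\tfrac12|w^*|^2\Big).\tag{4.1}$$

If a convex combination of these points equals $(0,t)$, then $\bar a=\bar b=\bar w$ and $\bar a^*+\bar b^*=-\bar w^*$. By (3.1) and the convexity of the squared norms, $t\ge\delta(\bar w,-\bar w^*)\ge0$. This is condition (a) of lemma 3.1.

For (b), let $e=(e_1,e_2,e_3)$ and take $a\in\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}B$. Put $w=a-\varepsilon e_1$ and $b=w+\varepsilon e_2$, with $\varepsilon>0$ so small that $b\in\operatorname{dom}B$. Choose $a^*\in Aa$, $b^*\in Bb$, and then $w^*=\varepsilon e_3-a^*-b^*$. The resulting point (4.1) projects to $\varepsilon e$.

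The lemma gives linear functionals $\alpha,\beta$ on $X$ and $\zeta$ on $X^*$ such that, for all values of the variables,

$$\alpha(a-w)+\beta(b-w)+\zeta(a^*+b^*+w^*)\le\langle a,a^*\rangle+\langle b,b^*\rangle+\tfrac12|w|^2+\tfrac12|w^*|^2.\tag{4.2}$$

*Continuity.* Varying only $w$, or only $w^*$, shows that $z^*:=\alpha+\beta$ and $\zeta$ are bounded on the unit balls. By reflexivity, $\zeta=\langle z,\cdot\rangle$ for some $z\in X$. Let

$$D_n=\{b\mid |b|\le n\text{ and }|b^*|\le n\text{ for some }b^*\in Bb\}.$$

This set is closed. Indeed, suppose $b_k\to b$ with $b_k^*\in Bb_k$ and $|b_k|,|b_k^*|\le n$. A subsequence of $b_k^*$ converges weakly to some $b^*$ with $|b^*|\le n$. The monotonicity inequalities pass to the limit, so $b^*\in Bb$ by maximality.

The sets $D_n$ cover $\operatorname{dom}B$, so by Baire's theorem one of them contains a ball. With $(a,a^*)$ fixed and $w=0$, $w^*=0$, inequality (4.2) bounds $\beta$ above on that ball. Hence $\beta$ and $\alpha=z^*-\beta$ belong to $X^*$.

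*Conclusion.* The suprema of $-\langle w,z^*\rangle-\frac12|w|^2$ and of $\langle z,w^*\rangle-\frac12|w^*|^2$ are $\frac12|z^*|^2$ and $\frac12|z|^2$. Using these in (4.2) and rearranging, we get

$$\langle a-z,a^*-\alpha\rangle+\langle b-z,b^*-\beta\rangle\ge\delta(z,z^*)\ge0.\tag{4.3}$$

Suppose that $\alpha\notin Az$. By maximality, some $(a,a^*)$ makes the first term negative, so the second term is positive on all of $\operatorname{gph}B$. Then $(z,\beta)\in\operatorname{gph}B$ by maximality. But the second term vanishes at that point, a contradiction.

Thus $\alpha\in Az$, and likewise $\beta\in Bz$. Taking $a=b=z$ in (4.3) gives $\delta(z,z^*)=0$. Since $z^*\in(A+B)z$, our assumption on $(0,0)$ gives $\langle z,z^*\rangle\ge0$. Therefore $z=0$ and $z^*=0$, so $0\in(A+B)0$. QED

**Theorem 4.2** (L4.2). *(i) Let $X,Y$ be paired. If $S$ is $m$-monotone and $T$ is $n$-monotone, where $1\le m,n\le\infty$, then $S\square T$ is $\min\{m,n\}$-monotone.*

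*(ii) Let $X$ be a reflexive real Banach space, and let $S,T:X\to2^{X^*}$ be maximal monotone. If $\operatorname{ran}S\cap\operatorname{int}\operatorname{ran}T\ne\emptyset$, then $S\square T$ is maximal monotone. If $x\in\operatorname{dom}S+\operatorname{int}\operatorname{dom}T$, then $P(S,T)x$ is closed and convex.*

*Proof.* (i) Given $q_i\in(S\square T)x_i$, write $x_i=p_i+p_i'$ with $q_i\in Sp_i\cap Tp_i'$. Add the cyclic inequalities for $S$ and for $T$.

(ii) For the first assertion, apply theorem 4.1 to $S^{-1},T^{-1}$ on $X^*$ and use (2.1). For the second, the map $Bp=-T(x-p)$ is maximal monotone with domain $x-\operatorname{dom}T$. Hence $S+B$ is maximal monotone, and

$$P(S,T)x=(S+B)^{-1}0=\{p\mid\langle d-p,d^*\rangle\ge0\ \text{ for all }(d,d^*)\in\operatorname{gph}(S+B)\}.$$

This is an intersection of closed convex sets. QED

## 5. Forms of Moreau's theorem

Throughout this section, (1)–(5) are the statements of theorem 2.1. The case $U=T$ of the next theorem is L5.1.

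**Theorem 5.1.** *Let $X,Y$ be paired. Let $S$ be monotone, and let $T,T^{-1},U,U^{-1}$ be strictly monotone. Then every set occurring in (1)–(5), other than $Su$, has at most one element, and (1)–(5) are equivalent.*

*Proof.* Two distinct points of $G$, or of $H$, satisfy $\langle p-p',q-q'\rangle<0$. So each of $G,H$ meets any monotone set at most once. The sets $F$, $\{u\}\times Y$ and $X\times\{v\}$ are monotone, which proves the first assertion. If one of (2)–(5) holds, its three sets are nonempty, hence singletons, and theorem 2.1 applies. QED

For a real normed space $X$, let

$$Jp=\{q\in X^*\mid\langle p,q\rangle=|p|^2=|q|^2\}.$$

For $a,b>0$, the Yosida approximants and resolvents of $S$ and $S^{-1}$ are

$$S_a=S\square a^{-1}J,\qquad J_a^S=P(S,a^{-1}J),$$
$$(S^{-1})_b=S^{-1}\square b^{-1}J^{-1},\qquad J_b^{S^{-1}}=P(S^{-1},b^{-1}J^{-1}).$$

The following corollary contains L5.6, where $X$ is assumed reflexive and $X,X^*$ locally uniformly convex.

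**Corollary 5.2.** *Let $X$ and $X^*$ be strictly convex, let $S:X\to2^{X^*}$ be monotone, and let $a,b>0$. Then (1)–(5) are equivalent for $T=a^{-1}J$ and $U=bJ$. Their first two columns involve the four maps just defined, and all memberships other than $v\in Su$ may be written as equalities.*

*Proof.* Since $J$ is positively homogeneous, $T^{-1}=aJ^{-1}$ and $U^{-1}=b^{-1}J^{-1}$. By theorem 5.1, it remains to show that $J$ and $J^{-1}$ are strictly monotone.

Let $q\in Jp$ and $q'\in Jp'$, and suppose that

$$\langle p-p',q-q'\rangle=|p|^2+|p'|^2-\langle p,q'\rangle-\langle p',q\rangle\le0.$$

Each of the last two pairings is at most $|p||p'|$. Hence $|p|=|p'|=:r$, and both pairings equal $r^2$. Then $\langle p+p',q+q'\rangle=4r^2$, which forces $|p+p'|=|q+q'|=2r$. Strict convexity gives $p=p'$ and $q=q'$. QED

**Corollary 5.3** (L5.3). *Let $X$ be a reflexive locally convex space. Let $f,g\in\Gamma_o(X)$, with $g$ and $g^*$ strictly convex, and suppose that*

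$$\operatorname{dom}f\cap\operatorname{int}\operatorname{dom}g\ne\emptyset,\qquad x\in\operatorname{dom}f+\operatorname{int}\operatorname{dom}g,$$
$$\operatorname{dom}f^*\cap\operatorname{int}\operatorname{dom}g^*\ne\emptyset,\qquad y\in\operatorname{dom}f^*+\operatorname{int}\operatorname{dom}g^*.$$

*Then (1)–(5) are equivalent for $S=\partial f$ and $T=U=\partial g$, and the sets in their first two columns are given by*

$$(S\square T)x=\partial(f\square g)(x),\qquad P(S,T)x=\operatorname{prox}(f,g)x,$$
$$(S^{-1}\square T^{-1})y=\partial(f^*\square g^*)(y),\qquad P(S^{-1},T^{-1})y=\operatorname{prox}(f^*,g^*)y.$$

*Proof.* If $q\in\partial g(p)$ and $p'\ne p$, strict convexity and the subgradient inequality at the midpoint give $g(p')>g(p)+\langle p'-p,q\rangle$. Adding two such inequalities shows that $\partial g$ is strictly monotone. The same holds for $\partial g^*=(\partial g)^{-1}$, so theorem 5.1 applies.

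By symmetry, only the first two identities need proof. If $q\in\partial f(p)\cap\partial g(x-p)$, then for all $p',x'$,

$$f(p')+g(x'-p')\ge f(p)+g(x-p)+\langle x'-x,q\rangle.$$

Hence $p\in\operatorname{prox}(f,g)x$ and $q\in\partial(f\square g)(x)$.

Conversely, if $p\in\operatorname{prox}(f,g)x$, then (3.2) gives $0\in\partial f(p)-\partial g(x-p)$, that is, $p\in P(S,T)x$. If $q\in\partial(f\square g)(x)$, then (3.2) on $X^*$ gives

$$x\in\partial(f^*+g^*)(q)=S^{-1}q+T^{-1}q,$$

so $q\in(S\square T)x$ by (2.1). QED

Take $X$ to be a Hilbert space, $g=\frac12|\cdot|^2$ and $y=x$. The last clause of (4) then holds automatically. The equivalence of (1) and (4) is Moreau's theorem: $x=u+v$ with $v\in\partial f(u)$ if and only if $u$ and $v$ are the proximal points of $x$ for $f$ and $f^*$.

## REFERENCES

[1] J.M. Borwein (2006), Maximality of sums of two maximal monotone operators. Proc. Amer. Math. Soc., 134, 2951–2955.

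[2] P.L. Combettes and N.N. Reyes (2013), Moreau's decomposition in Banach spaces. Math. Program., 139, 103–114.

[3] S. Fitzpatrick (1988), Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ., 20, 59–65.

[4] J. Luque (1986), Convolutions of maximal monotone mappings. Report LIDS-P-1597, Massachusetts Institute of Technology.

[5] J.-J. Moreau (1962), Fonctions convexes duales et points proximaux dans un espace hilbertien. C.R. Acad. Sci. Paris, 255, 2897–2899.

[6] J.-J. Moreau (1966), Fonctionnelles convexes. Lecture notes, Collège de France, Paris.

[7] G.B. Passty (1986), The parallel sum of nonlinear monotone operators. Nonlinear Anal., 10, 215–227.

[8] J.-P. Penot (2004), A representation of maximal monotone operators by closed convex functions and its impact on calculus rules. C.R. Acad. Sci. Paris, Ser. I, 338, 853–858.

[9] R.T. Rockafellar (1966a), Level sets and continuity of conjugate convex functions. Trans. Amer. Math. Soc., 123, 46–63.

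[10] R.T. Rockafellar (1966b), Extension of Fenchel's duality theorem for convex functions. Duke Math. J., 33, 81–89.

[11] R.T. Rockafellar (1969), Local boundedness of nonlinear, monotone operators. Michigan Math. J., 16, 397–407.

[12] R.T. Rockafellar (1970), On the maximality of sums of nonlinear monotone operators. Trans. Amer. Math. Soc., 149, 75–88.

[13] S. Simons (1998), Sum theorems for monotone operators and convex functions. Trans. Amer. Math. Soc., 350, 2953–2972.

[14] S. Simons (2007), The Hahn–Banach–Lagrange theorem. Optimization, 56, 149–169.

[15] S. Simons (2010), SSDB spaces and maximal monotonicity. arXiv:1001.0064.

[16] S. Simons and C. Zălinescu (2004), A new proof for Rockafellar's characterization of maximal monotone operators. Proc. Amer. Math. Soc., 132, 2969–2972.

[17] S. Simons and C. Zălinescu (2005), Fenchel duality, Fitzpatrick functions and maximal monotonicity. J. Nonlinear Convex Anal., 6, 1–22.

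[18] M.D. Voisei (2019), The sum theorem for maximal monotone operators in reflexive Banach spaces revisited. arXiv:1912.06247.
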